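# Truthful Value Maximization: A Short Analysis of a Greedy Budget-Feasible Auction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main result of the IncentMe paper of Restuccia *et al.* concerns the Truthful Value Maximization (TVM) auction. It states that TVM is truthful, individual-rational, budget-feasible and computationally efficient, with approximation ratio $(e-1)/(3e)-\lambda$. Here $\lambda$ is the largest value of one participant divided by the optimum. We give a short, self-contained proof, with the stronger known ratio $1/3-\lambda$, for positive bids and any non-decreasing submodular value function that vanishes on the empty set. The payment rule is the intended critical-value rule, with one term restored that is missing from the printed pseudo-code. One inequality yields both the ratio and budget-feasibility. Earlier proofs bound each reward by a proportional share of the budget, and we replace that step by an exchange of two sums.

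**Index Terms**—Crowdsensing, Auction, Budget-Feasibility, Submodularity, Mechanism Design.

✦

## 1 INTRODUCTION

A crowdsensing platform buys measurements from smartphone users whose costs it does not know. Its budget is fixed, and users who visit the same places make each other less valuable. Restuccia, Ferraro, Silvestri, Das and Lo Re [1] address this problem with TVM, a version of the greedy proportional-share auction of Singer [2] and of Chen, Gravin and Lu [3].

**Motivations.** In [1], truthfulness takes a four-case analysis, while budget-feasibility and the approximation ratio are only sketched. The simplest analysis of this auction that we know is due to Jalaly and Tardos [6]. Their approximation proof is short. However, they defer budget-feasibility to a separate argument in an appendix, and they refer to [2] for the explicit payments.

**Challenges.** The difficult property is budget-feasibility. A winner is paid the highest bid with which she could win, and raising her bid can reorder all later selections. The known proofs [3], [4], [6] show, winner by winner, that a bid above her proportional share of the budget must lose. This is more than is needed, since only the *sum* of the rewards is constrained.

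**Novel Contributions.** Assume that bids are positive and that the value function is non-decreasing, submodular and zero on the empty set.

- We prove Theorems 3–7 of [1], with the payment rule corrected as in Section 3.3 and with ratio $1/3-\lambda$. No external result is used.
- We write each reward as a marginal value divided by a quantity $D$, and bound $D$ from below in one line. The bound holds at every set of bidders, whether or not the auction reaches it. Applied to an optimal set, it gives the ratio. Applied to the winners and summed, it gives budget-feasibility.
- As a by-product, TVM spends at most three quarters of its budget. Changing one constant keeps it budget-feasible and raises the ratio to $2/5-\lambda$. These two statements concern the auction that stops at its first rejection.

**Paper Organization.** Section 2 fixes the model. Section 3 describes TVM and analyzes it, with the main proof in Section 3.4. Section 4 compares the proof with earlier ones, Section 5 credits related work, and Section 6 concludes.

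## 2 SYSTEM MODEL

The platform has a budget $B>0$ and faces a set $\mathcal Q$ of $m$ bidders. Bidder $k$ has a private cost $\gamma_k>0$ and submits a bid $\nu_k>0$. We write $S+k$ for $S\cup\{k\}$ and $\nu(X)$ for $\sum_{k\in X}\nu_k$.

### 2.1 Definitions

**Definition 1.** *(Value function). A value function is a map $\mathcal V:2^{\mathcal Q}\to\mathbb R$ with $\mathcal V(\emptyset)=0$ whose marginal values*
$$\Delta_{S,k}=\mathcal V(S+k)-\mathcal V(S)$$
*are non-negative and do not increase as $S$ grows. That is, $\mathcal V$ is non-decreasing and submodular.*

The function $\mathcal V$ is public. A bidder with $\mathcal V(\{k\})=0$ adds nothing to any set and is removed in advance. Thus every non-empty set has positive value.

**Definition 2.** *(Mechanism). A mechanism maps the bids to a set $\mathcal T$ of winners and to rewards $\mathcal R(k)$, $k\in\mathcal T$. A winner has utility $\mathcal R(k)-\gamma_k$, and a loser has utility $0$.*

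**Definition 3.** *(Properties). A mechanism is truthful if bidding $\gamma_k$ maximizes the utility of $k$, whatever the others bid. It is individual-rational if every winner receives at least her bid. It is budget-feasible if the rewards sum to at most $B$.*

## 3 MECHANISM DESIGN

We first state the optimization problem and check that the objective of [1] is a value function. We then describe TVM and prove its properties. The last two subsections give refinements.

### 3.1 Budgeted Value Maximization

**Problem 1.** *Budgeted Value Maximization (BVM). Find a set attaining*
$$\mathrm{OPT}=\max\{\mathcal V(X): X\subseteq\mathcal Q,\ \nu(X)\le B\}.$$

When discussing approximation, we assume $\mathrm{OPT}>0$ and put $\lambda=\max_k\mathcal V(\{k\})/\mathrm{OPT}$. Every marginal value is then at most $\lambda\,\mathrm{OPT}$.

In [1] there are $s$ sectors and $z$ timesteps. Sensing sector $a$ at time $t$ is worth $V_{at}\ge0$, and bidder $k$ is there with probability $p_k^{a,t}$. The objective is
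$$\mathcal V(S)=\sum_{a=1}^{s}\sum_{t=1}^{z}V_{at}\Big(1-\prod_{k\in S}(1-p_k^{a,t})\Big).\tag{1}$$

### 3.2 Submodularity of BVM

**Theorem 1.** *The objective (1) is a value function.*

*Proof.* Clearly $\mathcal V(\emptyset)=0$. For $k\notin S$,
$$\Delta_{S,k}=\sum_{a,t}V_{at}\,p_k^{a,t}\prod_{y\in S}(1-p_y^{a,t}),$$
which is non-negative and does not increase as $S$ grows. □

From now on, $\mathcal V$ is an arbitrary value function.

### 3.3 Truthful Value Maximization

The auction has a parameter $C>0$, and **TVM is the case $C=B/2$**. The *weight* of a bidder $k\notin S$ at $S$ is $\Delta_{S,k}/\nu_k$. She *passes* at $S$ if
$$\nu_k\le C\cdot\frac{\Delta_{S,k}}{\mathcal V(S)+\Delta_{S,k}},\qquad\text{equivalently}\qquad\frac{\Delta_{S,k}}{\nu_k}\ge\frac{\mathcal V(S+k)}{C}.\tag{2}$$
The first fraction does not increase as $S$ grows. Hence a bidder who passes at $S$ passes at every subset of $S$.

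> **Algorithm 1** (allocation). Start with $S=\emptyset$. While bidders remain outside $S$, call the one of largest weight the *candidate*, breaking ties by a fixed order. If she passes at $S$, add her to $S$. Otherwise stop. Return $\mathcal T=S$.

To be added to $S$, bidder $i$ needs a weight that meets both (2) and the weights of her rivals. The weight required is
$$D_i(S)=\max\Big\{\frac{\mathcal V(S+i)}{C},\ \max_{k\notin S+i}\frac{\Delta_{S,k}}{\nu_k}\Big\}>0,\tag{3}$$
where an empty maximum is $0$.

> **Algorithm 2** (payment). For bidder $i$, run Algorithm 1 without $i$. Let $\emptyset=S_0\subset\dots\subset S_r$ be all the sets it visits. If $i$ is a winner, pay her
> $$\mathcal R(i)=\max_{0\le j\le r}P_j,\qquad P_j=\frac{\Delta_{S_j,i}}{D_i(S_j)}.$$

The numbers $P_j$ are the terms $\min\{\rho,\nu\}$ of [1], evaluated as in the worked example there. Two points about the printed pseudo-code need attention.

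First, the text and the example of [1] stop at the first rejection, as we do. The pseudo-code instead continues after a rejection, and it also checks that the accepted bids sum to at most $B$. Section 3.6 shows that the guarantees hold under that reading too.

Second, the printed payment loop omits the last term $P_r$, which is present in [4]. This term is necessary.

**Example.** Take two bidders, $\mathcal V(S)=|S|$, bids $\nu_1=1$ and $\nu_2=2$, and $B=12$. Both win. For bidder 2 we get $P_0=1$ and $P_1=3$. Without the last term she would be paid less than her bid.

### 3.4 Proof of Theoretical Properties

**Theorem 2.** *The auction is truthful and individual-rational. Moreover, for each winner $i$, the maximum defining $\mathcal R(i)$ is attained at a set containing all winners selected before $i$.*

*Proof.* By (3), $\nu_i\le P_j$ says exactly that $i$ passes at $S_j$ and that no rival has larger weight there. If $\nu_i<P_j$, her weight is strictly the largest. Until $i$ becomes the candidate, the run with $i$ agrees with the run without her.

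Suppose that $i$ wins by being added to $S_h$. Then $\nu_i\le P_h\le\mathcal R(i)$, which is individual rationality. For $j<h$ she was not the candidate at $S_j$, so $P_j\le\nu_i\le P_h$. Thus the maximum is attained at some $S_j\supseteq S_h$.

Suppose instead that $\nu_i<\mathcal R(i)=P_j$. Then $i$ becomes the candidate at $S_j$ or earlier. She passes at $S_j$ and at its subsets, so she wins.

Hence $i$ wins if she bids below $\mathcal R(i)$ and loses if she bids above it. Since $\mathcal R(i)$ does not depend on $\nu_i$, every bid gives her utility $\mathcal R(i)-\gamma_i$ or $0$, and the bid $\gamma_i$ gives the larger of the two. □

The next two theorems rest on one inequality.

**Lemma 1.** *For all sets $S,X\subseteq\mathcal Q$ and all $i\notin S$,*
$$\mathcal V(X)\le D_i(S)\,\big(C+\nu(X\setminus(S+i))\big).$$

*Proof.* Adding the members of $X$ to $S+i$ one at a time gives
$$\mathcal V(X)\le\mathcal V(S+i)+\sum_{k\in X\setminus(S+i)}\Delta_{S,k}.\tag{4}$$
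By (3), $\mathcal V(S+i)\le D_i(S)\,C$ and $\Delta_{S,k}\le D_i(S)\,\nu_k$. □

Number the winners $1,\dots,n$ in order of selection. Put $\mathcal T_k=\{1,\dots,k\}$ and $\delta_k=\mathcal V(\mathcal T_k)-\mathcal V(\mathcal T_{k-1})$. The sums below range over winners.

**Theorem 3.** *The rewards sum to at most $2C$. In particular, TVM is budget-feasible.*

*Proof.* We may assume $\mathcal T\ne\emptyset$. By Theorem 2, $\mathcal R(i)=\Delta_{S,i}/D_i(S)$ for some $S\supseteq\mathcal T_{i-1}$. For this set, $\Delta_{S,i}\le\delta_i$. Lemma 1 with $X=\mathcal T$ therefore gives
$$\mathcal R(i)\,\mathcal V(\mathcal T)\le\delta_i\Big(C+\sum_{k>i}\nu_k\Big).\tag{5}$$
Sum over $i$ and exchange the two sums:
$$\mathcal V(\mathcal T)\sum_i\mathcal R(i)\le C\,\mathcal V(\mathcal T)+\sum_k\nu_k\,\mathcal V(\mathcal T_{k-1})\le 2C\,\mathcal V(\mathcal T).\tag{6}$$
The last step holds because winner $k$ passed at $\mathcal T_{k-1}$, so that $\nu_k\mathcal V(\mathcal T_{k-1})\le C\delta_k$. □

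**Theorem 4.** *The winners satisfy $\mathcal V(\mathcal T)\ge\big(\frac{C}{B+C}-\lambda\big)\mathrm{OPT}$. In particular, TVM has approximation ratio*
$$\frac13-\lambda\ >\ \frac{e-1}{3e}-\lambda.$$

*Proof.* If $\mathcal T=\mathcal Q$, there is nothing to prove. Otherwise, the candidate $k$ fails at $\mathcal T$. Her weight is the largest and is below $\mathcal V(\mathcal T+k)/C$, so $D_k(\mathcal T)=\mathcal V(\mathcal T+k)/C$. Lemma 1, with $X$ an optimal set, gives
$$\frac{C}{B+C}\,\mathrm{OPT}\le\mathcal V(\mathcal T+k)\le\mathcal V(\mathcal T)+\lambda\,\mathrm{OPT}.\qquad\square$$

**Theorem 5.** *Algorithms 1 and 2 use $O(m^2)$ and $O(m^3)$ evaluations of $\mathcal V$, respectively. For the objective (1), their running times are $O(m^2sz)$ and $O(m^3sz)$.*

*Proof.* A run visits at most $m+1$ sets and needs at most $m$ marginal values at each. The payments need at most $m$ further runs. For (1), store the $sz$ products in the proof of Theorem 1. Computing a marginal value or updating the products then takes time $O(sz)$. □

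This completes the proof of the main result.

### 3.5 Using More of the Budget

Restuccia *et al.* observe that TVM leaves much of its budget unspent. Inequality (5) shows that at least a quarter is always left.

**Theorem 6.** *The rewards of Algorithms 1 and 2 sum to at most $3C/2$. Hence TVM spends at most $3B/4$. With $C=2B/3$, the auction is truthful, individual-rational and budget-feasible, and has approximation ratio $2/5-\lambda$.*

*Proof.* Assume $\mathcal T\neq\emptyset$. The last winner $n$ was available when winner $k$ was chosen, and she passed at $\mathcal T_{n-1}$. Therefore
$$\frac{\delta_k}{\nu_k}\ge\frac{\Delta_{\mathcal T_{k-1},n}}{\nu_n}\ge\frac{\delta_n}{\nu_n}\ge\frac{\mathcal V(\mathcal T)}{C}.\tag{7}$$
Put $x_k=\delta_k/\mathcal V(\mathcal T)$, so that $\sum_kx_k=1$ and $\nu_k\le Cx_k$. By (5),
$$\sum_i\mathcal R(i)\le C\Big(1+\sum_{i<k}x_ix_k\Big)\le\frac{3C}{2}.$$
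The other claims follow from Theorems 2 and 4. □

### 3.6 Continuing after a Rejection

We now cover the other readings of the pseudo-code in [1]. Call a bidder *available* if she has been neither accepted nor discarded. In a *variant* of TVM, the candidate is the available bidder of largest weight. When a candidate $k$ fails at $S$, the variant either stops, or discards $k$ and continues. This choice follows a fixed rule that depends only on $\nu(S+k)$ and $B$.

Payments are defined as before, with two adjustments. The index $j$ ranges over all states of the run without $i$, including the final one. The inner maximum in (3) ranges over the bidders available in that state.

The printed check $\nu(S+k)\le B$ fits this description. Indeed, if a candidate $k$ passes at $S$, then (7) applies to $S+k$ and sums to $\nu(S+k)\le C$. So the check only rejects candidates who fail (2) anyway. Its only possible effect is on the choice between stopping and continuing.

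**Theorem 7.** *With these payments, Theorems 2–5 hold for every variant of TVM, counting each choice between stopping and continuing as one step.*

*Proof.* The proofs of Theorems 2 and 5 are unchanged, with "rival" meaning "available rival". A variant agrees with Algorithm 1 until the first rejection and can only gain value afterwards, so Theorem 4 holds.

For Theorem 3, let $\mathcal R(i)=\Delta_{S,i}/D$ with $S\supseteq\mathcal T_{i-1}$, where $D$ is the adjusted quantity (3). We claim that every winner $k>i$ outside $S$ satisfies
$$\Delta_{S,k}\,\mathcal V(\mathcal T_{k-1})\le D\,C\delta_k.$$

If $k$ is available in that state, this follows from $\Delta_{S,k}\le D\nu_k$ and $\nu_k\mathcal V(\mathcal T_{k-1})\le C\delta_k$.

Otherwise $k$ failed at a subset of $S$, so she fails at $S$. She passes at $\mathcal T_{k-1}$. Comparing the first fraction in (2) at these two sets gives
$$\Delta_{S,k}\,\mathcal V(\mathcal T_{k-1})\le\delta_k\,\mathcal V(S)\le D\,C\delta_k.$$

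By the claim and (4), inequality (5) holds with $\nu_k$ replaced by $C\delta_k/\mathcal V(\mathcal T_{k-1})$ for $k\ge2$. The summation (6) then gives the bound $2C$ as before. □

## 4 COMPARISON WITH EXISTING WORK

Jalaly and Tardos [6] analyze exactly Algorithm 1, so their proof can be compared directly with Section 3.4. Table 1 lists what each proof needs.

TABLE 1: Ingredients of the three proofs.

| Property | Restuccia *et al.* [1] | Jalaly and Tardos [6] | Section 3.4 |
|---|---|---|---|
| Truthfulness, individual rationality | Myerson's theorem, four cases, and a separate rationality proof | Myerson's theorem and monotonicity, with explicit payments referred to [2] | One direct argument from the payment formula |
| Budget-feasibility | Proportional bound on each reward (sketched) | Proportional bound on each reward, by ruling out a winning deviation | Lemma 1 and an exchange of sums |
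| Approximation | Comparison with another greedy algorithm (sketched) | A separate direct estimate | Lemma 1 |

The main saving is in the second row. The proportional bound $\mathcal R(i)\le B\delta_i/\mathcal V(\mathcal T)$ measures each winner against the *final* value $\mathcal V(\mathcal T)$. It therefore needs information carried across rounds, as in (7), together with an analysis of the run after a deviation.

Theorem 3 does without that bound and without (7). About the set that determines a reward, it uses only that the set contains the earlier winners. After the sums are exchanged, each term of (6) is controlled by the test that one winner has already passed.

## 5 RELATED WORK

Singer [2] introduced budget-feasible mechanisms, the proportional-share auction for submodular values, and the max–min form of its payments. Paying critical values goes back to Myerson [7], and Theorem 2 is a direct verification of that principle. Inequality (4) is the standard one of Nemhauser, Wolsey and Fisher [8].

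Chen, Gravin and Lu [3] proved budget-feasibility for $C=B/2$. The idea that the other winners limit how far one winner can raise her bid comes from this line of work, and it underlies our choice $X=\mathcal T$. Singla and Krause [4] obtained the ratio $(e-1)/(3e)-\lambda$ in an adaptive sensing model.

The ratio $1/3$ as $\lambda\to0$ is due to Anari, Goel and Nikzad [5]. Comparing the stopping point directly with the optimum is the idea of [6, Lemma 3.2], which gives the slightly sharper ratio $(1-2\lambda)/3$. Theorem 4 restates that idea through Lemma 1. We have not seen the summation (5)–(6), or Theorems 6 and 7, in earlier work.

As $\lambda\to0$, the ratio $2/5$ of Theorem 6 slightly exceeds the ratio of about $1/2.58$ that [6] obtains in polynomial time by combining two mechanisms. Without any assumption on $\lambda$, Han and Lu [9] achieve $1/3.796$ with a clock auction. That is a different mechanism, and its analysis does not address TVM.

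## 6 CONCLUSIONS

We have proved the guarantees stated for TVM in [1], with the missing payment term restored, from one threshold argument and one inequality. Bounding the sum of the rewards directly shortens the proof and shows that the auction can be run with two thirds of the budget. We make no claim about the heuristic HVM of [1]. It chooses its input budget from the bids, so Theorem 2 does not apply to it.
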